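# The Limits of Regular Model Checking with Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular model checking represents sets of real numbers by automata on their digit expansions. Dave, Dohmen, Krishna, and Trivedi extended it to transitions computed by nondeterministic streaming string transducers (ω-NSSTs), and proposed these machines as models of real dynamical systems. We study how smooth a non-affine function on an interval can be under each of three requirements. First, every differentiable function defined by a copyless ω-NSST is affine, and it is decidable whether a function so defined on $[0,1]$ is differentiable. Second, whatever the machine model, a $C^1$ function whose preimages of regular sets are regular is affine; a differentiable one need not be. Third, for every non-affine $C^2$ function, regular type checking is undecidable when the function is applied to three variables in parallel; for some non-affine $C^1$ function it is decidable for any number of variables. For non-affine polynomials with rational coefficients, one variable suffices for undecidability. Over the integers, it is undecidable whether some number accepted by one given finite automaton has its square accepted by another.

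## 1 Introduction

In regular model checking [6], automata describe sets of configurations and transducers describe transitions. Reading infinite strings as digit expansions brings real variables within reach of the method, and all of linear arithmetic can be handled in this way [3,4]. Dave, Dohmen, Krishna, and Trivedi [9] enlarged the admissible transitions to the relations definable in monadic second-order logic (MSO). They showed that these are the relations computed by ω-NSSTs, and that type checking and bounded model checking remain decidable. They also exhibited a transducer that squares the numbers with binary expansion $1^n0^\omega$, and proposed studying the analytic properties of such functions, with dynamical systems as the intended application.

This paper asks whether smooth nonlinear dynamics can be reached along this route, either with ω-NSSTs or with any stronger model.

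**Real Functions and Automata.** Call a function *synchronous* if a Büchi automaton recognizes its graph, reading one digit of each coordinate per step. Chaudhuri, Sankaranarayanan, and Vardi [7] studied the analysis of these functions. Following results of Muller [17], Konečný [16], and Hieronymi and Walsberg [13] under stronger smoothness assumptions, Block Gorman et al. [2] proved that a differentiable synchronous function is affine when the input and output bases agree. For different bases they left open both this statement and the decidability of differentiability. For weighted automata, the $C^\infty$ functions are polynomials [10]. Streaming transducers can move input and output out of step, and they define continuous functions that are not synchronous.

*Example 1.* Let $f$ interpolate $x^2$ linearly between the points $2^{-n}$. It sends $2^{-n-1}(1+t)$ to $4^{-n-1}(1+3t)$ for $t\in[0,1]$. A transducer computes it by doubling the leading zeros and applying an affine map to the remaining digits. The function has infinitely many slopes and is differentiable at $0$. It is not synchronous, since no automaton recognizes the pairs $(2^{-n},4^{-n})$.

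**Beyond a Fixed Machine Model.** A negative result for one model invites a search for a stronger one. On finite strings, the polyregular [5] and expregular [8] functions go well beyond MSO transductions. We therefore also consider two requirements that mention no machine. One is that preimages of regular sets be regular, which is the property behind the algorithm of [9]. The other is that type checking be decidable, by any method.

Hieronymi and Walsberg [13] showed that adding a non-affine $C^1$ function to the regular sets makes the full first-order theory undecidable. Their argument uses alternating quantifiers to compare derivatives. Type checking has no quantifier alternation, and its threshold turns out to be different.

**Contributions and Outline.** After the definitions in Section 2, we prove the following for functions $f$ on $[0,1]$.

| Requirement on $f$ | Forces $f$ to be affine when $f$ is | Non-affine examples exist that are |
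|---|---|---|
| Defined by a copyless ω-NSST | differentiable (Corollary 1) | Lipschitz (Example 1) |
| Preimages of regular sets are regular | $C^1$ (Theorem 2) | differentiable (Theorem 3) |
| Type checking is decidable for $f\times f\times f$ | $C^2$ (Theorem 4) | $C^1$ (Theorem 6) |

Section 3 shows that every derivative of an ω-NSST function at an irrational point is rational. This settles differentiability for the model of [9], answers the two questions of [2] mentioned above, and shows that an ω-NSST defining a restriction of squaring accepts only rational numbers. Section 4 gives a single regular set that every non-affine $C^1$ function fails to preserve. Section 5 treats type checking. Besides the last row of the table, it proves that type checking for a fixed polynomial map over $\mathbb Q$ is decidable exactly when the map is affine.

## 2 Regular Relations for Real Numbers

Fix a base $b\ge2$ and put $\Sigma_b=\{0,\dots,b-1\}$. A string $\alpha\in\Sigma_b^\omega$ has value $[\alpha]_b=\sum_{i\ge1}\alpha_ib^{-i}$. A *cylinder* is the closed interval of values of the strings with a given prefix. The elements of $\mathbb Z[1/b]$ are the *$b$-adic* numbers.

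### 2.1 Regular Sets

A subset of $[0,1]^d$ is *regular* if the expansions of its points, read $d$ digits at a time, form an ω-regular language. Signs and integer parts extend the definition to $\mathbb R^d$. The regular sets of integers are then those accepted by finite automata. We use the following standard facts, all of which are effective [3,4].

- Regular sets are closed under Boolean operations, products, and projections. They include the solution sets of linear inequalities over $\mathbb Q$.
- Emptiness is decidable, and a nonempty regular set contains a rational point.
- If $B$ is a power of $b$, the base-$B$ values of an ω-regular language form a regular set. The digits may come from any finite set of integers or integer vectors.

The *type checking problem* for a fixed map $F$ asks, given regular sets $L_1\subseteq\operatorname{dom}F$ and $L_2$, whether $F(L_1)\subseteq L_2$. Equivalently, it asks whether $F(\mathrm{Init})\cap\mathrm{Bad}=\emptyset$ for given regular sets $\mathrm{Init}$ and $\mathrm{Bad}$. This is one step of bounded model checking.

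### 2.2 Streaming String Transducers

An *ω-NSST from base $a$ to base $b$* is a nondeterministic Büchi automaton over $\Sigma_a$ with a finite set $X$ of string variables, initially empty. Each transition carries an update $u:X\to(X\cup\Sigma_b)^*$. Throughout, updates are *copyless*: each variable occurs at most once in all the words $u(z)$ together. Updates extend to morphisms that fix digits. A path with updates $u_1,\dots,u_n$ has the copyless *summary* $u_1\circ\dots\circ u_n$.

A distinguished variable $\mathsf{out}$ is only appended to, and the limit of its contents is the output of the run. Only accepting runs with infinite output count. We may assume that every accepting run has infinite output, by recording which variables are nonempty and requiring $\mathsf{out}$ to grow infinitely often.

These machines compute exactly the MSO-definable relations on ω-strings, and are therefore effectively closed under composition [9]. It is decidable whether such a relation is a function [1,9].

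A transducer *defines* a partial real function $f$ if the pairs $([\alpha]_a,[\beta]_b)$, taken over its input-output pairs $(\alpha,\beta)$, form the graph of $f$. It need not accept both expansions of a number that has two.

**Lemma 1.** *Let $U$ be the summary of a reachable loop that visits an accepting state. Then $U^j(\mathsf{out})$ converges to $W\zeta$, where $W$ is a finite word containing each variable at most once and $\zeta\in\Sigma_b^\omega$ is periodic.*

*Proof.* Write $U(\mathsf{out})=\mathsf{out}\,w$, so that $U^j(\mathsf{out})=\mathsf{out}\,w\,U(w)\cdots U^{j-1}(w)$. No variable is repeated in this word. Hence some $U^i(w)$ contains no variable, and it equals all later factors. It is nonempty because accepting runs have infinite output. ∎

## 3 Derivatives of MSO-Definable Functions

A partial function $f$ has *slope $s$* at $x\in\operatorname{dom}f$ if $f(x')=f(x)+s(x'-x)+o(|x'-x|)$ as $x'\to x$ within the domain. Two bases are *independent* if they have no common power other than $1$.

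**Theorem 1.** *Let a copyless ω-NSST from base $a$ to base $b$ define a partial function $f$. If $f$ has slope $s$ at an irrational point $x$, then $s$ is rational. If the bases are independent, then $s=0$.*

We perturb the input in $2^m$ ways after a long prefix. In a suitable window of the output, these perturbations can only slide stored strings by $O(m)$ places. Two of them must therefore agree on the window, which gives an arithmetic relation for $s$.

*Proof.* Suppose that $b^{N_n}a^{-n}\to\lambda>0$ for some integers $N_n$, as $n$ ranges over an infinite set. We show that $\lambda s\in\mathbb Q$. This suffices, since $\lambda=1$ is available for dependent bases, and every $\lambda>0$ is available for independent bases by Kronecker's theorem. We pass to infinite subsets of the indices $n$ without changing notation.

*Perturbed runs.* Fix an accepting run on the expansion of $x$. We may assume that it is in the same state $q$ at all the times $n$, and visits an accepting state between any two of them. These times cut the run into loops at $q$. If the input labels of all the loops commuted, they would be powers of one word and $x$ would be rational. Concatenating two non-commuting loops in both orders gives loops $\ell_0,\ell_1$ whose labels are distinct and of equal length.

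For $v\in\{0,1\}^m$, follow the original run for $n$ steps and continue with $\ell_{v_1}\cdots\ell_{v_m}\ell_0^\omega$. This run is accepting. Let $x_{n,v}$ be the value of its input. Then $|x_{n,v}-x|\le a^{-n}$, and for $v\ne v'$,
$$x_{n,v}-x_{n,v'}=\delta_{v,v'}\,a^{-n},$$
where $\delta_{v,v'}$ is a nonzero rational independent of $n$.

Let $W\zeta$ be given by Lemma 1 for $\ell_0$, and let $U_v$ be the summary of $\ell_{v_1}\cdots\ell_{v_m}$. The output is $U_v(W)\zeta$, with each variable replaced by its content at time $n$. The word $U_v(W)$ contains each variable at most once. It contains at most $H=c(m+1)$ digits, where $c$ depends only on the two loops. Fix $m$ with
$$2^m>(|X|+1)\,2^{|X|}\,(H+1).$$

*Windows.* Call the contents of the variables, and the string $\zeta$, the *blocks* of the output. For $Y\subseteq X$, let $\sigma_n(Y)$ be the total length at time $n$ of the variables in $Y$. Each block starts at a position $\sigma_n(Y)+e+1$ with $0\le e\le H$. Each digit outside the blocks also occupies such a position.

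An interval that avoids all these positions lies within a single block. Its contents are determined by that block, $Y$, and $e$. By the choice of $m$, two distinct words $v,v'$ give outputs that agree on the interval.

We may assume that each sequence $\sigma_n(Y)-N_n$ is constant or tends to $\pm\infty$. Choose an integer $P\ge0$ that exceeds all the constants by more than $H$. There are $h_n\to\infty$ such that, for large $n$, the interval $(N_n+P,\;N_n+P+h_n]$ avoids all the positions above. We may assume that the same pair $v\ne v'$ agrees on it for every $n$.

*The limit.* Agreement on the window implies that
$$b^{N_n+P}\bigl(f(x_{n,v})-f(x_{n,v'})\bigr)$$
is within $b^{-h_n}$ of an integer. The difference in parentheses is $s\,\delta_{v,v'}a^{-n}+o(a^{-n})$. Letting $n\to\infty$ gives $b^P\lambda s\,\delta_{v,v'}\in\mathbb Z$, so $\lambda s\in\mathbb Q$. ∎

**Corollary 1.** *Let a copyless ω-NSST define $f$.*

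1. *If $f$ is differentiable and its domain is an interval, then $f$ is affine with rational coefficients. It is constant if the bases are independent.*
2. *Given that $f$ has domain $[0,1]$, it is decidable from the transducer whether $f$ is differentiable.*
3. *If $f(x)=x^2$ throughout the domain, then the domain contains only rational numbers.*

*Proof.* (1) By Theorem 1, $f'$ takes countably many values. Derivatives have the intermediate value property, so $f'$ is constant, and Theorem 1 applies to this constant. An ultimately periodic accepting run has ultimately periodic output by Lemma 1. Hence the graph contains a rational point.

(2) Compute $f(0)$ and $f(1)$ from ultimately periodic runs, and let $A$ be the affine function with these values. By (1), we must decide whether $f=A$. If $A$ is non-constant and the bases are independent, the answer is no. Otherwise a one-way transducer that accepts all inputs defines $A$. Take its union with the given transducer. Compose the result with the synchronous function that replaces an expansion by the lexicographically greatest one of the same value. The composite is a function exactly when $f=A$, and this is decidable.

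(3) At an irrational point $x$ of the domain, the slope $2x$ would be irrational. ∎

## 4 Functions that Preserve Regularity

Suppose that a relation on ω-strings pulls ω-regular languages back to ω-regular languages. Then any real function it defines pulls regular sets back to regular sets. We show that this property alone excludes non-affine $C^1$ functions. Put
$$K=\Bigl\{\sum_{i\ge1}d_ib^{-2i}: d_i\in\{0,1\}\Bigr\},\qquad M=\mathbb Z[1/b]+K.$$
The set $M$ has measure zero. It is regular, since it consists of the numbers with an expansion that eventually has $0$ in odd positions and $0$ or $1$ in even positions.

**Theorem 2.** *Let $f:[0,1]\to[0,1]$ be $C^1$ and not affine. Then neither $f^{-1}(M)$ nor $f(M\cap[0,1])$ is regular. Moreover, although the latter set has measure zero, every regular set containing it has positive measure.*

The proof has two parts. Lemma 2 is a known property of small regular sets, essentially due to Staiger [18]. Lemma 3 shows that a curved image of $M$ lacks this property. It magnifies a smooth map to obtain an affine one, a standard method for self-similar and $\times b$-invariant sets [11,14].

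**Lemma 2.** *If $L\subseteq[0,1]$ is regular and has measure zero, there is a nonempty open arc $V\subseteq\mathbb R/\mathbb Z$ such that, for each $x\in L$, we have $b^Nx\in V$ for only finitely many $N\in\mathbb N$.*

*Proof.* Take a complete deterministic Muller automaton for the expansions of $L$, with all states reachable. Treating the states one at a time, build a word $w$ that, from every state, enters a bottom strongly connected component and visits all its states. On a string containing $w$ infinitely often, the states visited infinitely often form a bottom component. Almost every string is of this kind, and each bottom component is entered with positive probability. So no bottom component is an accepting set. Let $V$ be the interior of the cylinder of $w$. ∎

**Lemma 3.** *Let $g$ be $C^1$ and non-affine on an open interval $I$, and let $V\subseteq\mathbb R/\mathbb Z$ be a nonempty open arc. There is $x\in M\cap I$ with $b^Ng(x)\in V$ for infinitely many $N\in\mathbb N$.*

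*Proof.* Suppose not, and let
$$S=\{s\in\mathbb R:\ sK+t\text{ misses }V\text{ modulo }1\text{ for some }t\}.$$
This set is closed, by compactness of $\mathbb R/\mathbb Z$. We claim that $b^{2i}g'(x)\in S$ for all $x\in I$ and $i\ge0$.

Call $r+b^{-2n}K$, with $r$ $b$-adic and $n\ge0$, a *copy* of $K$. Copies lie in $M$. Every interval contains a copy, as does every nonempty relatively open subset of a copy.

Take a copy in an arbitrary subinterval of $I$. By assumption it is covered by the closed sets
$$\{x: b^Ng(x)\notin V\text{ for all }N\ge N_0\},\qquad N_0\in\mathbb N.$$
By Baire's theorem, one of them contains a smaller copy $r+b^{-2n_0}K$. Since $b^{-2}K\subseteq K$, for large $n$ and all $\kappa\in K$ the number
$$b^{2n+2i}g(r+b^{-2n}\kappa)=b^{2n+2i}g(r)+b^{2i}g'(r)\kappa+o(1)$$
lies outside $V$. Along a subsequence, the first term on the right converges modulo $1$. Thus $b^{2i}g'(r)\in S$. Such points $r$ are dense in $I$, so the claim follows by continuity of $g'$.

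As $g'$ is not constant, $S$ contains arbitrarily long intervals. Choose $m>3/|V|$. Since $K$ is uncountable, it contains $\kappa_1,\dots,\kappa_m$ that are linearly independent over $\mathbb Q$. By Kronecker's theorem, the line $s\mapsto(s\kappa_1,\dots,s\kappa_m)$ is dense in the $m$-torus. By compactness, some bounded segment of this line comes within $|V|/3$ of every point in each coordinate, and so does every translate of that segment.

Hence some $s\in S$ has $s\kappa_j$ within $|V|/3$ of $j/m$ modulo $1$ for all $j$. Every translate of $sK$ then meets $V$, a contradiction. ∎

*Proof of Theorem 2.* By Lemmas 2 and 3, no regular set of measure zero contains $f(M\cap[0,1])$. This image has measure zero because $f$ is Lipschitz, so it is not regular.

For the preimage, choose a closed interval $J$ with rational endpoints on which $f'$ is non-constant and has no zero. The inverse $g$ of $f|_J$ is $C^1$ and non-affine. The same argument shows that $f^{-1}(M)\cap J=g(M\cap f(J))$ is not regular. ∎

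In contrast to Corollary 1, continuity of the derivative is needed here.

**Theorem 3.** *There is an everywhere differentiable, non-affine $f:[0,1]\to[0,1]$ such that $f^{-1}(L)$ is regular for every regular $L$.*

The construction is given in Appendix A.

## 5 Type Checking with Nonlinear Functions

Type checking might be decidable even when preimages are not regular. The next two theorems limit this possibility. In both, the function is fixed and the two automata are the input.

**Theorem 4.** *Let $f:[0,1]\to\mathbb R$ be $C^2$ and not affine. Then type checking is undecidable for the map $(x_0,x_1,x_2)\mapsto(f(x_0),f(x_1),f(x_2))$.*

No computability or arithmetic assumption is made on $f$. If $f$ has a rational Taylor series, one variable suffices.

**Theorem 5.** *Type checking is undecidable for each of the following maps.*

1. *Any $f:[0,1]\to\mathbb R$ such that $f(x_0+t)=\sum_ic_it^i$ for some rational $x_0\in[0,1)$ and all small $t\ge0$, where all $c_i$ are rational and $c_i\ne0$ for some $i\ge2$.*
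2. *Any polynomial of degree at least $2$ with integer coefficients, as a map from $\mathbb N$ to $\mathbb Z$.*

Part 1 covers $x^2$, the logistic map $4x(1-x)$, $e^x$, $\sin x$, and $\sqrt{1+x}$.

Both proofs use the nonlinearity to superimpose a string on a shifted copy of itself, which lets an automaton verify a computation (Lemma 4). The difficulty is that Taylor remainders corrupt the digits from some position onwards, and an automaton cannot count up to that position. We arrange that the corruption always begins with an illegal digit, so that it cannot be mistaken for a computation (Lemma 5).

### 5.1 Reading a Computation from a Number

Let $\Gamma=\{1,\dots,\gamma\}$. For $w\in\Gamma^+$, put $w_i=0$ for $i$ outside $1,\dots,|w|$. For $j\ge1$, the *overlay* $\mathrm{ov}(w,j)$ is the ω-string of pairs $(w_i,w_{i-j})$, $i\ge1$. The following is a prefix version of the problem ACCEPTS-SHIFT of Endrullis, Shallit, and Smith [12].

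**Lemma 4.** *Given $\Gamma$ and a regular language $R$ of nonempty strings of pairs, none beginning with $(0,0)$, it is undecidable whether some overlay has a prefix in $R$.*

*Proof.* Given a Turing machine, let $R$ consist of the strings with the two tracks
$$C_0\#\,C_1\#\cdots C_t\#\qquad\text{and}\qquad 0^{|C_0|+1}\,C_1'\#\cdots C_t'\#,$$
where $C_0$ is the initial configuration padded with blanks, $C_t$ is halting, and $C_i$ is the successor of $C_i'$ and has the same length. This language is regular. If such a string is a prefix of an overlay, then $C_i'=C_{i-1}$ for all $i$, so the machine halts. Conversely, a halting computation padded to constant width gives such a prefix. ∎

Fix an instance $(\Gamma,R)$. Let $D\ge1$ be an integer and $B>16D$ a power of $b$. A *digit sequence* is a family $d=(d_i)_{i\in\mathbb Z}$ of integers in $[-D,D]$ that vanishes for all sufficiently negative $i$. Its value is $\mathrm{val}(d)=\sum_i d_iB^{-i}$.

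Let $\pi$ map digits to pairs or to an error symbol, with $\pi(0)=(0,0)$. We say that $d$ *spells* a string *at $p$* if $\pi(d_i)=(0,0)$ for $i<p$ and $\pi(d_p)\pi(d_{p+1})\cdots$ begins with, or equals, that string.

Let $\mathrm{Acc}$ be the set of reals $v$ for which some digit sequence $e$ spells some $z\in R$ at some $p$, vanishes beyond $N=p+|z|-1$, and satisfies $|v-\mathrm{val}(e)|<B^{-N}/4$. This set is effectively regular.

Finally, call a real $E$ *off-grid* if $3D\,B^{-i}<|E|<B^{1-i}/2$ for some $i\in\mathbb Z$. Then $|E|$ lies in none of the intervals $[B^{-i}/2,\;3D\,B^{-i}]$.

**Lemma 5.** *Let $d$ spell an overlay at $p$, and let $v=\mathrm{val}(d)+E$.*

1. *If $E$ is off-grid and $v\in\mathrm{Acc}$, then the overlay has a prefix in $R$.*
2. *If the overlay has a prefix $z\in R$ and $|E|\le B^{-p-|z|}$, then $v\in\mathrm{Acc}$.*

*Proof.* (1) Let $e,z,N$ witness $v\in\mathrm{Acc}$. Suppose that $d$ and $e$ first differ at an index $i\le N$. Since $2D/(B-1)\le1/8$,
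$$\tfrac34B^{-i}\le|\mathrm{val}(d)-\mathrm{val}(e)|\le(2D+\tfrac14)B^{-i}.$$
This gives $B^{-i}/2\le|E|\le3D\,B^{-i}$, a contradiction. So $d$ and $e$ agree up to $N$. Neither $z$ nor the overlay begins with $(0,0)$, so they start at the same index, and $z$ is a prefix of the overlay.

(2) Let $e$ be $d$ truncated after $N=p+|z|-1$. The discarded tail and $E$ are each at most $B^{-N}/16$ in absolute value. ∎

Below we write $\langle w\rangle=\sum_iw_iB^{1-i}$. This number lies in $[1,\gamma+1]$ when $B>\gamma$.

### 5.2 Undecidability

*Proof of Theorem 4.* There is an interval on which neither $f'$ nor $f''$ vanishes. At some interior point, $f'$ takes a rational value $r$. Choose a closed interval $J$ around this point, with rational endpoints, and rational constants $C\ge1$ and $\rho>0$, such that
$$\tfrac12<\frac{f'}r<2\quad\text{and}\quad\frac1C\le\Bigl|\frac{f''}{2r}\Bigr|\le C\qquad\text{on }J,$$
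and $f'$ also takes the value $r(1+\rho)$ in the interior of $J$. These constants are all that the reduction needs to know about $f$.

Given $(\Gamma,R)$, put $\sigma=\gamma+1$. Let $\eta$ be a power of $b$ with $\eta>6C\sigma^2$ and $\eta>\sigma/\rho$. Set $B=\eta^3$ and $D=\sigma^2\eta$. Let $\pi$ send $\eta(c+\sigma c')$ to $(c,c')$ for $0\le c,c'\le\gamma$, and all other digits to the error symbol. Define two regular sets.

- $\mathrm{Init}$ consists of the triples $(x,\,x+\delta,\,x+h)\in J^3$ with $\delta=B^{-n}$ and $h=\eta\delta\langle w\rangle$, for some $n\ge1$ and $w\in\Gamma^+$.
- $\mathrm{Bad}$ consists of the triples $(y_0,y_1,y_2)$ with $(y_2-y_0)/r\in\mathrm{Acc}$ and $(y_1-y_0)/r=B^{-n'}(1+\sigma B^{-j})$ for some $n',j\ge1$.

Suppose that a triple in $\mathrm{Init}$ is mapped into $\mathrm{Bad}$. The mean value theorem puts $(y_1-y_0)/(r\delta)$ in $(1/2,2)$, which forces $n'=n$. Thus
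$$f(x+\delta)-f(x)=r\delta(1+\sigma B^{-j}).\tag{1}$$
By (1) and the remainder formula for linear interpolation at $x$ and $x+\delta$, there is $\xi\in J$ with
$$\frac{f(x+h)-f(x)}r=h(1+\sigma B^{-j})+E,\qquad E=h(h-\delta)\frac{f''(\xi)}{2r}.\tag{2}$$
The main term is the value of the digit sequence $d_{n+i-1}=\eta(w_i+\sigma w_{i-j})$, which spells $\mathrm{ov}(w,j)$ at $n$. Since $\eta\delta\le h\le\sigma\eta\delta$ and $h-\delta\ge h/2$,
$$3D<\frac{\eta^2}{2C}\le|E|\,B^{2n}\le C\sigma^2\eta^2<\frac B2.$$
So $E$ is off-grid. By Lemma 5(1), $\mathrm{ov}(w,j)$ has a prefix in $R$.

Conversely, let $\mathrm{ov}(w,j)$ have a prefix $z\in R$. The number $r(1+\sigma B^{-j})$ lies strictly between the values of $f'$ at two interior points of $J$. For all large $n$, the intermediate value theorem gives a solution $x$ of (1) between these points, and the resulting triple lies in $\mathrm{Init}$. In (2) we have $|E|<B^{1-2n}\le B^{-n-|z|}$ for large $n$. By Lemma 5(2), the image of the triple lies in $\mathrm{Bad}$. Lemma 4 completes the proof. ∎

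*Proof of Theorem 5.* Both parts use the expansion of a $k$-th power, where $k\ge2$ is specified below. Given $(\Gamma,R)$, put $\sigma=k\gamma$. Let $\eta$ be a large power of $b$, and let $B\ge\eta^2$ be a power of $\eta$. We write $E\asymp Q$ if $|E|/Q$ is bounded above and below by positive constants. All implied constants depend only on the fixed function and on $\gamma$, and are computable from $\gamma$. A sufficiently large $\eta$ can therefore be computed.

For $j,n\ge1$ and $w\in\Gamma^+$, let
$$Z=1+\sigma B^{-j}+\eta B^{-n}\langle w\rangle\in[1,2].$$
Taylor's formula gives
$$Z^k=(1+\sigma B^{-j})^k+k\eta\sum_ig_iB^{-i}+E_0,\qquad E_0\asymp\eta^2B^{-2n},\tag{3}$$
where
$$g_{n+i-1}=\sum_{s=0}^{k-1}\binom{k-1}s\sigma^sw_{i-sj}\equiv w_i+(k-1)\sigma w_{i-j}\pmod{\sigma^2}.$$
The $g_i$ and the digits of the first term of (3) are $O(1)$. By the choice of $\sigma$, the displayed residue determines the pair $(w_i,w_{i-j})$.

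*Part 1.* Let $k\ge2$ be least with $c_k\ne0$. Let $l>k$ be least with $c_l\ne0$, or put $l=k+1$ if there is none. Rational affine changes of the argument and the value can be absorbed into the two regular sets. So we may assume that $x_0=c_0=0$ and $c_1,c_k\in\mathbb Z$.

Take $B=\eta^{3l-2}$. Let $\mathrm{Init}$ be the regular set of all $t=\eta^3B^{-m}Z$, with $m\ge1$ and $Z$ as above. For large $\eta$ these $t$ are uniformly small, and
$$f(t)/\eta^3=c_1B^{-m}Z+c_k\eta^{3k-3}B^{-km}Z^k+E_2,$$
where $E_2=0$ or $E_2\asymp\eta^{3l-3}B^{-lm}$. Substituting (3), we obtain $f(t)/\eta^3=\mathrm{val}(d)+E_1+E_2$, where
$$d_{km+i}=Ug_i+O(\eta^{3k-3}),\qquad U=kc_k\eta^{3k-2},\qquad E_1\asymp\eta^{3k-1}B^{-km-2n}.$$

Choose a digit bound $D\asymp\eta^{3k-2}$. Let $\pi$ divide a digit by $U$, round to the nearest integer, and decode the residue modulo $\sigma^2$. For large $\eta$, the sequence $d$ spells $\mathrm{ov}(w,j)$ at $km+n$.

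The exponents of $\eta$ in $D$, $E_1$, $E_2$, and $B$ satisfy
$$3k-2<3k-1<3l-3<3l-2.$$
In particular, if $E_2\neq0$, then $E_1$ and $E_2$ have the orders of different integer powers of $\eta$, whatever $m$ and $n$ are. For large $\eta$, their sum therefore has the order of the larger one. The same inequalities show that this sum is off-grid.

Put $\mathrm{Bad}=\eta^3\cdot\mathrm{Acc}$. If $f(\mathrm{Init})$ meets $\mathrm{Bad}$, then Lemma 5(1) gives an overlay with a prefix in $R$. Conversely, suppose that $\mathrm{ov}(w,j)$ has a prefix $z\in R$. Taking first $n$ and then $m$ large gives $|E_1+E_2|\le B^{-km-n-|z|}$, and Lemma 5(2) applies.

*Part 2.* Let the polynomial $f$ have leading term $c_kt^k$. Let $l<k$ be the degree of the remaining part, if that part is nonzero. Take $B=\eta^{k+3}$, and let $\mathrm{Init}$ consist of the integers of the form $t=\eta B^mZ$ with $m\ge1$. Now $f(t)/\eta^k=\mathrm{val}(d)+E_1+E_2$, where
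$$d_{i-km}=kc_k\eta\,g_i+O(1),\qquad E_1\asymp\eta^2B^{km-2n},$$
and $E_2=0$ or $E_2\asymp\eta^{l+3}B^{lm-1}$. The four exponents are now $1<2<l+3<k+3$. The argument of Part 1 applies with $U=kc_k\eta$, $D\asymp\eta$, and $\mathrm{Bad}=\mathbb Z\cap\eta^k\mathrm{Acc}$. In the converse direction, taking $m$ large also makes $t$ an integer. ∎

**Corollary 2.** *Let the coordinates of $F:[0,1]^d\to\mathbb R^e$ be polynomials over $\mathbb Q$, or quotients of such polynomials with non-vanishing denominators. Type checking for $F$ is decidable if, and only if, $F$ is affine.*

*Proof.* If $F$ is affine, its graph is regular. Otherwise, by continuity, some coordinate of $F$ is non-affine on some segment with rational endpoints. Type checking for this restriction reduces to type checking for $F$, and Theorem 5(1) applies. ∎

### 5.3 A Decidable Function of Class $C^1$

The second derivative in Theorem 4 cannot be dispensed with.

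**Theorem 6.** *There is a non-affine $C^1$ diffeomorphism $f$ of $[0,1]$ for which the following is decidable: given $k$ and a regular $L\subseteq[0,1]^{2k}$, does $L$ contain a point $(x_1,f(x_1),\dots,x_k,f(x_k))$?*

Consequently, type checking and bounded model checking are decidable for all transition relations defined by existential formulae over $f$ and the regular sets.

*Proof.* We use a finite extension argument. A *sketch* consists of rational nodes $(0,0)=(t_0,y_0),\dots,(t_m,y_m)=(1,1)$ with $t_0<\dots<t_m$, and open intervals $J_1,\dots,J_m\subseteq(0,\infty)$ with rational endpoints. We require that $J_i$ contain the slope between nodes $i-1$ and $i$, and that consecutive intervals intersect.

A $C^1$ function $g$ *fits* the sketch if it passes through the nodes and $g'([t_{i-1},t_i])\subseteq J_i$ for all $i$. Such a function always exists: choose the derivatives at the nodes in the intersections, and interpolate the derivative with the prescribed means. We apply two effective operations to sketches.

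*Deciding $L$.* Call $k$ points *compatible* if, together with the nodes, they form the graph of a partial function whose chords over each $[t_{i-1},t_i]$ have slopes in $J_i$. This is a Boolean combination of rational linear inequalities, so we can decide whether $L$ contains a compatible tuple. If it does not, the mean value theorem shows that the answer for $L$ is no for every fitting function. If it does, find a rational such tuple and add its points as nodes, letting the new pieces inherit their intervals. The answer is then yes for every function that fits the new sketch.

*Narrowing.* Add nodes and choose new intervals of length less than $2^{-n}$, each with its closure inside the interval it replaces. To see that this is possible, take a fitting $g$, subdivide finely, slightly enlarge the range of $g'$ on each piece, and move the new ordinates to nearby rationals. Such a sketch can be found by search.

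Start from a sketch with three non-collinear nodes. In round $n$, decide the $n$-th regular set of an effective enumeration and then narrow. Functions that fit the successive sketches form a Cauchy sequence in $C^1$. By the condition on closures, their limit $f$ fits every sketch. It is a non-affine diffeomorphism, and the question for the $n$-th set is answered by running $n$ rounds. ∎

## 6 Conclusion

Streaming transducers define no differentiable functions on an interval beyond the affine ones. A stronger model that contains a non-affine $C^1$ function must give up regular preimages. One that contains a non-affine polynomial over $\mathbb Q$, or three parallel copies of a non-affine $C^2$ function, must give up decidable type checking. Automata-based verification of such systems therefore has to approximate the dynamics, restrict the specifications, or accept incompleteness.

We have not classified type checking for one or two copies of a general $C^2$ function, or for affine maps with irrational coefficients. Theorem 5(2) constrains both $n$ and $n^2$ by automata. The question from [12] of deciding whether a single automaton accepts a square is not settled by our argument.

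## A A Differentiable Function that Preserves Regularity

We prove Theorem 3 by modifying the identity infinitely often. Later modifications leave more and more preimages unchanged. Bounds on difference quotients, in the spirit of Katznelson and Stromberg [15], keep the limit differentiable.

### A.1 Colourings and Tame Maps

Let $\mathcal P$ be the group of maps $x\mapsto b^kx+r$ with $k\in\mathbb Z$ and $r$ $b$-adic. A number $x$ is *rich* if $\{b^Nx:N\ge0\}$ is dense modulo $1$. Maps in $\mathcal P$ preserve regular sets and rich numbers.

A *colouring* of an interval is a finite partition into regular sets. Two coloured intervals are *alike* if:

- all their rich points have one and the same colour; and
- there is a constant $C$ such that, for any nondegenerate closed subintervals $A,A'$ of either interval, some colour-preserving map in $\mathcal P$ sends $A$ onto a subinterval of the interior of $A'$ of length at least $|A'|/C$.

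This property passes to subintervals, and to coloured copies under $\mathcal P$.

**Lemma 6.** *For any colouring of $[0,1]$, the interiors of the cylinders that are alike to themselves cover almost every point.*

*Proof.* Take a deterministic automaton whose set of infinitely visited states determines the colour. Let $U$ be the cylinder of a word leading into a bottom component. The interiors of such cylinders cover almost every point. Rich points of $U$ visit the whole component infinitely often, so they have the same colour.

An interval $A\subseteq U$ lies in one or two adjacent subcylinders of $U$ of equal length at most $b|A|$. Their colouring is determined, up to $\mathcal P$, by their states. Fixing one occurrence of each possible state or pair of states, we obtain a copy of $A$ in $U$ whose length is bounded below independently of $A$. The interior of $A'\subseteq U$ contains a cylinder of length at least $|A'|/(3b)$. By strong connectivity, that cylinder contains a copy of $U$ at bounded depth. ∎

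An increasing $C^1$ bijection $h$ of a closed interval onto itself is *$\varepsilon$-tame* if it is the identity near the endpoints and
$$h'(x)-\varepsilon\le\frac{h(y)-h(x)}{y-x}\le1+\varepsilon\qquad\text{for all }x\ne y.\tag{4}$$
For $\varepsilon\le1$, a composition of two $\varepsilon$-tame maps is $4\varepsilon$-tame. Changing the derivative by at most $\varepsilon$ preserves (4) with $3\varepsilon$.

We can also glue $\varepsilon$-tame maps on disjoint intervals, using the identity elsewhere. The upper bound in (4) is preserved. The lower bound holds with $2\varepsilon$ at each $x$ where the intervals do not accumulate. Indeed, a difference quotient from $x$ is a convex combination of $1$, a quotient from $x$ within one interval, and a quotient from an endpoint of another.

**Lemma 7.** *Let $Q$ be a compact set of measure zero in the interior of an interval, and let $\varepsilon>0$. There are $\varepsilon$-tame diffeomorphisms $h_1,h_2$ with $h_1'<\varepsilon$ on $Q$ and $h_2'<\varepsilon$ on $h_2^{-1}(Q)$. We may require $h_1$ to fix a prescribed point.*

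*Proof.* Let $\delta>0$ be small and $m\ge2/\delta$. Choose continuous functions $\omega_1,\dots,\omega_m$ with values in $[0,1]$, equal to $1$ near $Q$ and $0$ near the endpoints. Choose the support of each $\omega_j$ so close to $Q$ that its mean is at most $\delta/2$ on every interval with an endpoint at which some earlier $\omega_i$ is less than $1$. This is possible because such endpoints are bounded away from $Q$, and $Q$ has measure zero.

Put $\omega=\frac1m\sum_j\omega_j$. If $j$ is least with $\omega_j(x)<1$, then $\omega(x)\ge(j-1)/m$, while the mean of $\omega$ between $x$ and any $y$ is at most $j/m+\delta/2$. So this mean is at most $\omega(x)+\delta$. The same bound holds trivially if there is no such $j$.

In particular, the mean from an endpoint is at most $\delta$. Hence there is a continuous $\psi$, with $0\le\psi\le2\delta$ and vanishing near the endpoints, that has the same integral as $\omega$ on each side of the prescribed point. Define maps fixing the endpoints by
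$$h_1'=1-(1-\delta)(\omega-\psi),\qquad(h_2^{-1})'=1+\delta^{-1/2}(\omega-\psi).$$
Then $h_1$ is $3\delta$-tame and $h_1'\le3\delta$ on $Q$. The difference quotients of $h_2^{-1}$ from $x$ lie between $1-2\sqrt\delta$ and $(h_2^{-1})'(x)+3\sqrt\delta$. Taking reciprocals shows that $h_2$ is $O(\sqrt\delta)$-tame. Finally, $h_2'=O(\sqrt\delta)$ on $h_2^{-1}(Q)$. ∎

### A.2 Refining a Task

A *task* is an increasing $C^1$ diffeomorphism $g:I\to I^*$ between alike coloured subintervals of $[0,1]$ with rational endpoints, which agrees near each endpoint with a colour-preserving map in $\mathcal P$.

Suppose we are given a task, a number $\varepsilon>0$, a compact set $Q$ of measure zero, and a splitting of the colours of $I^*$ into finitely many regular *shades*. We modify $g$ in three steps, split the colours of $I$ into shades as well, and declare part of $I$ *finished*. Finished intervals have rational endpoints and are never changed again. In each step, $\eta>0$ can be taken as small as we wish.

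*Step 1: remove $Q$ from the source.* Finish two short end intervals so that the remaining endpoints avoid $Q$. Compose with a map $h_1$ from Lemma 7, so that $g'<\eta$ on finitely many disjoint closed intervals $V$ whose interiors cover the remaining part of $Q$.

Inside each $V$, cover $Q\cap V$ by the interiors of finitely many disjoint closed intervals $A_i$ of total length less than $|V|/2$. Consider the continuous function that agrees with $g$ at the ends of $V$, is constant on each $A_i$, and has a single slope elsewhere. That slope is less than $2\eta$. Replace each constant by a colour-preserving map in $\mathcal P$ from $A_i$ into a tiny neighbourhood of that constant. Interpolate outside the $A_i$, so that the new $g$ is $C^1$ and $0<g'<3\eta$ on $V$.

Finish slightly smaller intervals whose interiors still cover $Q\cap V$. Finitely many tasks remain.

*Step 2: remove $Q$ from the target.* Let $Q^*$ be the union of $Q$ and the compact set left uncovered by Lemma 6 for the shades, with an extra shade outside $I^*$. In each remaining task, finish end intervals so that the target endpoints avoid $Q^*$. Then compose with a map $h_2$, so that $g'<\eta$ near $g^{-1}(Q^*)$.

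Cover the relevant part of $Q^*$ by the interiors of finitely many disjoint closed intervals $A_i^*$, such that $g'<\eta$ on disjoint interval neighbourhoods $V_i$ of their preimages. Since source and target are alike, $g^{-1}(A_i^*)$ contains a coloured copy $A_i$ of $A_i^*$ of length at least $|A_i^*|/(C\eta)$. On $A_i$, use the corresponding map $A_i\to A_i^*$, whose slope is at most $C\eta$. Interpolate on the rest of $V_i$ with derivative in $(0,\eta)$.

Finish slightly smaller intervals as before. The target of each remaining task now lies in a cylinder that is alike to itself with respect to the shades.

*Step 3: shade the source.* Give each finished point the shade of its image. For each remaining task $g:I\to I^*$, choose a colour-preserving $\mu\in\mathcal P$ with $\mu(I)\subseteq I^*$. Choose $b$-adic points $x_1<x_2$, called *junctions*, in the interiors of the two end zones where $g$ is a colour-preserving map in $\mathcal P$.

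Give $x$ the shade of $\mu(x)$ if $x_1<x<x_2$, and the shade of $g(x)$ otherwise. With respect to shades, every closed subinterval that avoids the junctions is now alike to $I^*$. It remains to isolate the junctions.

Let $x$ be a junction and $y=g(x)$, which is also $b$-adic. By Lemma 7, arrange that $g'<\eta$ near $x$ while keeping $g(x)=y$. We describe the construction to the right of $x$; the left side is symmetric. An automaton reading zeros eventually cycles. So there are $k\ge1$ and a small rational $t>0$ such that the contractions
$$\alpha(z)=x+b^{-k}(z-x),\qquad\beta(z)=y+b^{-2k}(z-y)$$
preserve shades on $(x,x+t]$ and $(y,y+t]$, respectively. On these intervals they act by inserting zeros at a fixed position.

Choose a closed interval $A\subseteq(x+t/2,\,x+3t/4)$. For a tiny $s>0$, redefine $g$ on $A$ as a shade-preserving map in $\mathcal P$ into $(y+s/2,\,y+s)$. Extend it towards $x$ by the rule
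$$g\circ\alpha=\beta\circ g,$$
using an increasing $C^1$ interpolation on the gap between $\alpha(A)$ and $A$. To the right of $A$, rejoin the old function before $x+t$. For small $s$ this can be done with $0<g'<5\eta$ on $(x,x+t]$. The new function is $C^1$, with $g'(x)=0$.

Finish $x$ and the intervals $\alpha^j(A^\circ)$, $j\ge0$, where $A^\circ$ is a slightly smaller closed interval inside $A$. We call this configuration a *ladder*. Its gaps are copies of a single task under the shade-preserving maps $\alpha^j$ and $\beta^j$.

*Outcome.* The three steps achieve the following.

- The new $g$ preserves shades at finished points.
- The rest consists of copies of finitely many new tasks, whose colours are the shades. Their sources and targets avoid $Q$, and the sources accumulate only at junctions.
- Each step composes with a map from Lemma 7 and then changes the derivative only where both its old and new values are $O(\eta)$. Choosing the parameters successively small, the total change is composition with an $\varepsilon$-tame map.

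### A.3 The Limit

Enumerate the regular subsets of $[0,1]$ as $L_1,L_2,\dots$. Begin with $f_1$ the identity, viewed as one task with one colour. At stage $n$, refine each of the finitely many current tasks with $\varepsilon_n=2^{-n}$, and transfer the result to all its copies. Then $f_{n+1}=H_n\circ f_n$, where $H_n$ is glued from $\varepsilon_n$-tame maps. Applying (4) at endpoints gives $|H_n(z)-z|\le\varepsilon_n$, so the $f_n$ converge uniformly to a function $f$. We now specify $Q$ and the shades at each stage.

*Choice of $Q$.* Choose $N_n$ so that all earlier junctions and their images, in the tasks where they were created, lie in $b^{-N_n}\mathbb Z$. Let $Q$ consist of the $z\in[0,1]$ for which $\{b^Nz:N\ge N_n\}$ misses one of the arcs $(i/n,(i+1)/n)$ modulo $1$. This set is compact and has measure zero.

An earlier ladder contraction $\alpha$ of ratio $b^{-k}$ satisfies $b^{N+k}\alpha(z)\equiv b^Nz\pmod1$ for $N\ge N_n$, and similarly for $\beta$. So after stage $n$, the sources and targets of all copies avoid $Q$.

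It follows that a point that is never finished is rich and has a rich image. The two therefore have the same colour in every task containing the point. Finished points preserve colours by construction, and later colours refine earlier shades. Hence $f$ preserves the shades of every task.

*Choice of shades.* We claim that, for each regular $L$ and each $n$, the stages before $n$ determine finitely many regular sets with the following property: if their preimages under $f$ are regular within each task of stage $n$, then $f^{-1}(L)$ is regular.

This is clear for $n=1$. For the inductive step, the source of a task is a finite union of finished intervals on which $f$ lies in $\mathcal P$, junctions, new tasks, and ladders. Only ladders need an argument. Let $G$ be the union of the first finished interval and the first gap of a ladder. Within the ladder, the preimage of a regular set $L'$ is
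$$\bigcup_{j\ge0}\alpha^j\bigl(G\cap f^{-1}(\beta^{-j}L')\bigr).$$
The sets $\beta^{-j}L'\cap(y,y+t]$ are regular and ultimately periodic in $j$. Moreover, $\bigcup_j\alpha^{pj}(Y)$ is regular for any regular $Y\subseteq G$ and $p\ge1$, since $\alpha$ inserts digits at a fixed position. This proves the claim.

At stage $n$, choose the shades so that, within each target, every set supplied by the claim for $L_n$ is a union of shades. Since $f$ preserves shades, $f^{-1}(L_n)$ is regular.

*Differentiability.* The difference quotient of $f$ between $z$ and $z'$ is $\prod_n\Delta_n$, where $\Delta_n\le1+\varepsilon_n$ is the quotient of $H_n$ between $f_n(z)$ and $f_n(z')$. If $z$ is a copy of a junction, then $f_n'(z)=0$ for some $n$, and hence $f'(z)=0$.

Otherwise each $H_n$ has a derivative $d_n\le1+\varepsilon_n$ at $f_n(z)$. We have $\Delta_n\ge d_n-2\varepsilon_n$, and $\Delta_n\to d_n$ as $z'\to z$. If $\prod_nd_n=0$, the upper bounds give $f'(z)=0$. If not, then $\sum_n|d_n-1|<\infty$, so the tails of $\prod_n\Delta_n$ tend to $1$ uniformly in $z'$. In this case $f'(z)=\prod_nd_n$.

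Thus $f$ is everywhere differentiable. It is not affine, since it fixes $0$ and $1$ and has derivative $0$ at each junction. This proves Theorem 3. ∎
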